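# On the Protective Effect of Bias in Penalized Quasi-Likelihood Deviance Comparisons for Independent Cluster Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized quasi-likelihood information criterion measures fit by the conditional deviance, evaluated at estimates known to be biased. We ask whether this bias harms the comparison of models, and find that it can protect it. We consider independent cluster models with a canonical link, such as binomial and Poisson models, with normal random effects and bounded, independent and identically distributed covariates. Both the number $n$ and the size $m$ of the clusters grow. We derive the null distribution of the fall in deviance when $d$ fixed effects are added, in each of three cases: the leading bias of the added coefficients is non-zero; the added covariates have a linear regression on the others; or $n=o(m^3)$. The uncorrected chi-squared test then has asymptotic size at most its nominal level for every critical value up to $4d$, which includes the 5% test, and the constant $4d$ is sharp. The first two cases do not restrict the relative growth of $n$ and $m$, and for the logistic random intercept model they cover almost every parameter value. In the first case, substituting exact maximum likelihood estimates removes the protection. The size then tends to one half if $n/m\to\infty$, and selection consistency requires a penalty of larger order than $(n/m)^{1/2}$.

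**Keywords:** conditional deviance; incidental parameters; likelihood ratio test; model selection; penalized quasi-likelihood

## 1 Introduction

Penalized quasi-likelihood (PQL, Breslow and Clayton, 1993) fits a generalized linear mixed model without evaluating any integrals, at the price of a bias that disappears only as the clusters become large (Breslow and Lin, 1995; Vonesh et al., 2002). Hui (2021) used it to construct an information criterion, QIC. The measure of fit in QIC is the log-likelihood of the responses given the random effects, evaluated at the PQL estimates. The same measure, evaluated at maximum likelihood estimates and predicted random effects, underlies the conditional AIC (Vaida and Blanchard, 2005; Donohue et al., 2011).

PQL enters QIC as a way of saving computation. It is therefore natural to ask whether the criterion would be at least as reliable with exact maximum likelihood estimates. The question is delicate because neither estimator maximizes the function being compared. Moreover, with $n$ clusters of size $m$, the PQL estimate of a within-cluster coefficient typically has bias of order $m^{-1}$ and standard error of order $(nm)^{-1/2}$. The bias then dominates whenever $n/m\to\infty$.

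Existing distribution theory deals with such biases by assuming that the clusters grow fast enough to make them negligible. Ning et al. (2024) established asymptotic normality of PQL estimates when every covariate has both a fixed and a random coefficient. They required $n=o(m)$ conditionally on the random effects, and $n=o(m^2)$ unconditionally. With the cluster effects treated as fixed, Sartori (2003) obtained the usual limits for the profile likelihood when $n=o(m)$, and for the modified profile likelihood when $n=o(m^3)$. Ogden (2017) justified naive use of the Laplace approximation when $n=o(m^4)$, in a binomial model whose only parameter is a variance. Lower bounds on the growth of $m$ can be avoided by using the exact marginal likelihood (Jiang et al., 2022; Gao et al., 2026) or by conditioning on sufficient statistics (Andersen, 1970). The consistency theorem of Hui (2021) does not give the distribution of differences in QIC.

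In this article, we obtain that distribution for nested sets of fixed effects in independent cluster models, including regimes where the bias dominates. We assume a canonical link, normal random effects, and bounded, independent and identically distributed covariates. Suppose $d$ unimportant covariates are added, and that the standardized leading PQL bias $h\in\mathbb R^d$ of their coefficients is non-zero. With $\xi$ asymptotically standard normal, the fall in deviance behaves like

$$
\|\xi-h\|^2-4\|h\|^2\quad\text{under PQL},\qquad\qquad \|\xi-h\|^2-\|h\|^2\quad\text{under maximum likelihood}.
$$

The first expression never exceeds $4\|\xi\|^2/3$. We show that its probability of exceeding $c>0$ is largest at $h=0$ if and only if $c\le4d$. Hence the ordinary 5% test, computed from two uncorrected PQL fits, is asymptotically valid however slowly $m$ diverges. To our knowledge, no such guarantee has been available for PQL. The second expression has fluctuations of order $(n/m)^{1/2}$ when $n/m$ is large, and these can overwhelm the penalty in QIC.

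The explanation is that the leading PQL bias is the negative of the incidental parameter bias of the fixed effects estimator. The latter is well known (Hahn and Newey, 2004), and the integration by parts that links the two is closely related to the analysis of integrated likelihoods by Arellano and Bonhomme (2009). Our contribution is the resulting law of the deviance, and its consequences for testing and selection.

## 2 Generalized Linear Mixed Models

Consider clusters $k=1,\ldots,n$, each with observations $i=1,\ldots,m$, and let $N=nm$. The covariate vector $x_{ki}$ consists of $z_{ki}\in\mathbb R^q$, which has both fixed and random coefficients, and $w_{ki}\in\mathbb R^p$, which has fixed coefficients only. The cluster-specific coefficients $u_k\sim\mathcal N(\alpha_0,\Sigma_0)$ are independent, so that the random effects are $u_k-\alpha_0$. Given these and the covariates, the responses are independent with densities proportional to

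$$
\exp\{y_{ki}\eta_{ki}-a(\eta_{ki})\},\qquad \eta_{ki}=z_{ki}^\top u_k+w_{ki}^\top\beta_0,
$$

with respect to a fixed measure. A known dispersion parameter can be absorbed by rescaling $y_{ki}$ and $a$.

Until Section 5, a model is a set $M\subseteq\{1,\ldots,p\}$ outside which the elements of $\beta$ are set to zero. Let $M_0$ be the support of $\beta_0$, and call $M$ correct if $M\supseteq M_0$. Two comparisons are useful to keep in mind.

**Example 1. Curvature:** *In a logistic random intercept model with a covariate $w_1$ uniform on $[-1,1]$, we ask whether $w_2=w_1^2$ should be added.*

**Example 2. Randomized treatment:** *In a model with a random intercept and possibly random slopes, we ask whether to add the indicator of a treatment assigned independently at random to each observation.*

## 3 Penalized Quasi-Likelihood Estimation

### 3.1 Set-up

Let $\psi=(\beta,\alpha,\Sigma)$, and define

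$$
\ell_k(v,\beta)=\sum_{i=1}^m\{y_{ki}(z_{ki}^\top v+w_{ki}^\top\beta)-a(z_{ki}^\top v+w_{ki}^\top\beta)\},
$$

$$
F_k(v)=-\ell_k(v,\beta)+\tfrac12(v-\alpha)^\top\Sigma^{-1}(v-\alpha).
$$

Write $\hat u_k=\hat u_k(\psi)$ for the minimizer of $F_k$, and $V_k=\{\nabla^2F_k(\hat u_k)\}^{-1}$. Let $\mathcal S$ be a compact convex set of positive definite matrices.

The PQL estimate $\hat\psi_M$ is a fixed point, with $\Sigma\in\mathcal S$, of the iteration used by Hui et al. (2017) and Hui (2021). That is, $(\beta,\alpha)$ minimizes $\sum_kF_k(\hat u_k)$ within model $M$ for the given $\Sigma$, and

$$
\Sigma=n^{-1}\sum_{k=1}^n\{V_k+(\hat u_k-\alpha)(\hat u_k-\alpha)^\top\}.
$$

The maximum likelihood estimate $\tilde\psi_M$ maximizes the exact marginal likelihood within model $M$, subject to $\Sigma\in\mathcal S$. If an estimate fails to exist uniquely, it may be replaced by any value in the model computed from that model's data. For either method, the measure of fit is

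$$
L(\psi)=\sum_{k=1}^n\ell_k\{\hat u_k(\psi),\beta\}.
$$

### 3.2 Large Sample Behavior

We use the following conditions.

(C1) Both $n\to\infty$ and $m\to\infty$. The dimensions, the covariate distribution and, unless stated otherwise, $\psi_0=(\beta_0,\alpha_0,\Sigma_0)$ are fixed.

(C2) The $x_{ki}$ are independent copies of a bounded vector $x=(z^\top,w^\top)^\top$ with $E(xx^\top)$ positive definite, and are independent of the $u_k$.

(C3) The function $a$ is finite on $\mathbb R$, with $a''>0$ and $|a'''|\le Ca''$ for some constant $C$.

(C4) The matrix $\Sigma_0$ is an interior point of $\mathcal S$.

Condition (C1) leaves the relative growth of $n$ and $m$ unrestricted. Condition (C2) allows an intercept but excludes other cluster-level covariates. Condition (C3) is the self-concordance property of Bach (2010), and holds for binomial, Poisson and normal responses. We do not assume that $a''$ is bounded away from zero, and the data may contain many clusters whose responses are all zero.

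For fixed $u$, put $\eta=z^\top u+w^\top\beta_0$, and let $H(u)=E\{a''(\eta)xx^\top\}$ have blocks $H_{zz},H_{zw},H_{wz},H_{ww}$. Define

$$
R(u)=H_{zz}^{-1}H_{zw},\qquad G(u)=E\{a'''(\eta)\,z^\top H_{zz}^{-1}z\,(w-R^\top z)\}.
$$

Averaging over $u\sim\mathcal N(\alpha_0,\Sigma_0)$, let $\mathcal I=E(H_{ww}-H_{wz}R)$, which is positive definite, and let $g=E\{G(u)\}$. Write $\mathcal I_M^-$ for the inverse of the $M\times M$ block of $\mathcal I$, padded with zeros to size $p\times p$. Finally, set

$$
S_k=\sum_{i=1}^m\{y_{ki}-a'(\eta_{ki})\}\{w_{ki}-R(u_k)^\top z_{ki}\},\qquad S=N^{-1/2}\sum_{k=1}^nS_k,
$$

$$
\kappa=\tfrac12(n/m)^{1/2},\qquad\varepsilon=n^{-1/2}+m^{-1},\qquad\delta=(1+\kappa)\varepsilon .
$$

Note that $\delta=o(1+\kappa)$ always, and that $\delta\to0$ if $n=o(m^3)$.

**Lemma 1.** *Under Conditions (C1)–(C4), $S\to\mathcal N(0,\mathcal I)$ in distribution. For each correct model $M$, both estimates exist uniquely with probability tending to one, and*

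$$
N^{1/2}(\hat\beta_M-\beta_0)=\mathcal I_M^-(S+\kappa g)+O_p(\delta),\qquad N^{1/2}(\tilde\beta_M-\beta_0)=\mathcal I_M^-S+o_p(1).
$$

Proofs are given in the Appendix. The second expansion is a version of results in Jiang et al. (2022) and Gao et al. (2026), which we prove in the form needed here.

## 4 A Chi-Squared Bound for the Conditional Deviance

Let $A\subsetneq B$ be correct models, with $d=|B|-|A|$. We study

$$
\hat T=2\{L(\hat\psi_B)-L(\hat\psi_A)\},\qquad\tilde T=2\{L(\tilde\psi_B)-L(\tilde\psi_A)\}.
$$

Let $\Pi=\mathcal I_B^--\mathcal I_A^-$. Since $\mathcal I^{1/2}\Pi\mathcal I^{1/2}$ is an orthogonal projection of rank $d$, we can write $\Pi=\Gamma^\top\Gamma$ with $\Gamma\mathcal I\Gamma^\top=I_d$. Put

$$
\xi=\Gamma S,\qquad h=\kappa\Gamma g .
$$

Thus $\xi\to\mathcal N(0,I_d)$ in distribution, and $h$ is the standardized leading PQL bias of the added coefficients.

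**Theorem 1.** *Under Conditions (C1)–(C4), the following hold.*

*(i) $\hat T=\|\xi-h\|^2-4\|h\|^2+O_p\{\delta(1+\|h\|+\delta)\}$.*

*(ii) $\tilde T=\|\xi-h\|^2-\|h\|^2+o_p(1+\kappa)$.*

*(iii) If $E(w_{B\setminus A}\mid z,w_A)$ is linear in $(z,w_A)$, then $h=0$ and $\hat T=\|\xi\|^2+o_p(1)$.*

In standardized coordinates for the added coefficients, the smaller model sits at $0$ and $L$ peaks near $\xi-h$. Maximum likelihood evaluates $L$ at $\xi$, a distance $\|h\|$ from the peak. PQL evaluates it at $\xi+h$, twice as far away, and this more than cancels the spurious gain caused by the displacement of the peak.

To make the remainder for $\hat T$ negligible, we use one further condition on the pair $(A,B)$.

(C5) At least one of the following holds: (a) $\Gamma g\ne0$; (b) $E(w_{B\setminus A}\mid z,w_A)$ is linear in $(z,w_A)$; (c) $n=o(m^3)$.

In each of these cases, Theorem 1 gives

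$$
\hat T=\|\xi-h\|^2-4\|h\|^2+o_p(1+\|h\|^2).\tag{1}
$$

Part (b) is a linearity condition of the kind used by Li and Duan (1989), and holds in Example 2. The next result covers Example 1.

**Proposition 1.** *Consider the binomial logistic random intercept model, so that $z=1$. Fix $A\subsetneq B$ and a covariate distribution satisfying Condition (C2). Then either (C5)(b) holds, or (C5)(a) holds for Lebesgue almost every value of $(\alpha_0,\Sigma_0,\beta_{0,A})$.*

We now state the main result on testing.

**Theorem 2.** *Assume Conditions (C1)–(C4), and let $c>0$.*

*(i) If $A$ is correct and (C5) holds, then*

$$
\limsup P(\hat T>c)\le\begin{cases}P(\chi_d^2>c),&c\le4d,\\ P(\chi_d^2>3c/4),&c>4d.\end{cases}
$$

*In particular, for every $d$ the usual 5% chi-squared test has asymptotic size at most 5%.*

*(ii) Suppose $A$ is correct and (C5)(a) holds. If $c>4d$ and $n/m$ tends to a sufficiently small positive constant, then $\lim P(\hat T>c)>P(\chi_d^2>c)$. If $n/m\to\infty$, then $P(\hat T>c)\to0$ and $P(\tilde T>c)\to1/2$ for every $c$.*

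*(iii) Let $\beta_0$ be supported on $B$ and vary in a bounded set, with $\|\beta_{0,B\setminus A}\|/(N^{-1/2}+m^{-1})\to\infty$. Then $P(\hat T>c)\to1$.*

For $d=1$, the 5% test is valid because $1.96<2$, whereas the 1% test can exceed its level. At any level, multiplying the critical value by $4/3$ suffices. Part (iii) shows that the test still detects every effect of larger order than the error bound $N^{-1/2}+m^{-1}$ for the PQL estimate. Combining Proposition 1 with part (i) gives the following.

**Corollary 1.** *In the logistic random intercept model under Conditions (C1)–(C4), for almost every parameter value in the null model, the 5% chi-squared test based on $\hat T$ has asymptotic size at most 5% along every sequence $n,m\to\infty$.*

Table 1 evaluates the limiting laws. It includes the PQL Wald statistic with known information, $N\|\Gamma\mathcal I\hat\beta_B\|^2$, which equals $\|\xi+h+O_p(\delta)\|^2$ by Lemma 1.

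**Table 1:** Limiting null rejection probabilities of nominal 5% tests for $d=1$ under (C5)(a), calculated from the limiting distributions.

| Limit of $\lVert h\rVert$ | 0 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| Deviance at PQL estimates | 0.050 | 0.048 | 0.036 | 0.007 | 0 |
| Deviance at maximum likelihood estimates | 0.050 | 0.070 | 0.116 | 0.212 | 0.5 |
| Wald statistic at PQL estimates | 0.050 | 0.079 | 0.170 | 0.516 | 1 |

## 5 Selection Consistency

We return to joint selection. A candidate now specifies $p_F$ of the $p+q$ covariates to have fixed coefficients, and $p_R$ of these to have random coefficients as well. The true candidate has fixed coefficients for $(z,w_{M_0})$ and random coefficients for $z$. With $L$ denoting the fitted conditional log-likelihood, consider the criterion

$$
-2L+\lambda p_F+\gamma np_R.\tag{2}
$$

QIC is the case of PQL estimates with $\lambda=\log N$, and Hui (2021) recommended $\gamma=\log\log m$. Candidates that are correct models in the sense of Section 2 are fitted as in Section 3.1. The next result holds however the other candidates are fitted.

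**Theorem 3.** *Assume Conditions (C1)–(C4), $\gamma\to\infty$, $\gamma=o(m)$ and $0\le\lambda=o(N)$. Consider all pairs $(M_0,B)$ with $B\supsetneq M_0$.*

*(i) Suppose PQL estimates are used. If every pair satisfies (C5) and $\lambda\to\infty$, then minimizing (2) selects the true candidate with probability tending to one. If every pair satisfies (C5)(a) and $n/m\to\infty$, this holds even with $\lambda=0$.*

*(ii) Suppose maximum likelihood estimates are used, and some pair satisfies (C5)(a). Then minimizing (2) is selection consistent if and only if*

$$
\lambda/\{1+(n/m)^{1/2}\}\to\infty .
$$

*If $\lambda=\log N$ and $n/(m\log^2N)\to\infty$, the probability of selecting the true candidate has upper limit at most $1/2$.*

For $\lambda=\log N$, part (i) agrees with Theorem 2 of Hui (2021). Part (ii) shows that this conclusion depends on the use of PQL. In Example 1, for almost every parameter value with no quadratic effect, QIC is consistent when $m\asymp n^{0.3}$, while the same criterion evaluated at the exact maximum likelihood estimates is not.

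Two limitations should be noted. Normality of the random effects is used to relate the two biases, and we make no claim without it. Also, we do not determine the size of the test when all three parts of (C5) fail. For instance, $g=0$ in the Poisson random intercept model, so our guarantee there requires (C5)(b) or (C5)(c).

## Appendix: Proofs

### A.1 Bounds for a Single Cluster

Throughout, $C$ is a constant that may change between occurrences, and $m$ is sufficiently large. Write $\theta=(\alpha,\Sigma)$ and $\tau(\theta)=(\alpha,\Sigma+\alpha\alpha^\top)$. The map $\tau$ has a polynomial inverse. For a fixed $C_0\ge1$, let

$$
\mathcal K=\{\psi:\|\beta-\beta_0\|\le C_0m^{-1/2},\ \|\alpha-\alpha_0\|\le1,\ \Sigma\in\mathcal S\}.
$$

In this subsection we consider cluster 1 and drop its index. Write $X=O_*(r_m)$ if $E\sup_{\mathcal K}\|X\|^j=O(r_m^j)$ for every $j\ge1$. These orders multiply by Hölder's inequality. An average over clusters of $O_*(r_m)$ terms is $O_p(r_m)$ uniformly on $\mathcal K$. All bounds in this subsection are uniform over $\beta_0$ in a bounded set.

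Let $\hat H=-\nabla^2\ell(\hat u,\beta)$ and $e=\Sigma^{-1}(\hat u-\alpha)=\nabla_v\ell(\hat u,\beta)$. Define

$$
U=\nabla_\beta\ell(\hat u,\beta),\quad W=(\hat u,\hat u\hat u^\top+V),\quad J=m^{-1}(\hat H_{ww}-\hat H_{wz}V\hat H_{zw}),\quad D=\hat H_{wz}Ve .
$$

For the density $\pi(v)\propto\exp\{-F(v)\}$, let $\tilde U=E_\pi\nabla_\beta\ell(v,\beta)$ and $\tilde W=E_\pi(v,vv^\top)$. The symbol $\partial$ denotes differentiation in $\psi$, including the dependence through $\hat u$ or $\pi$. Finally, let $\vartheta_0=(u,\beta_0)$, $\nu=\lambda_{\min}\{H(u)\}/2$ and $\rho(r)=\min(r,r^2)$.

**Lemma A1.** *Under Conditions (C1)–(C4), the following hold.*

*(a) $W$, $J$, $D$ and their derivatives of the first two orders are $O_*(1)$. Also $\partial_\beta U=-mJ$, $\partial_\theta U=O_*(1)$ and $\partial_\beta\ell(\hat u,\beta)=U-D$. The first $\theta$-derivatives of $W$, $J$ and $\ell(\hat u,\beta)$ are $O_*(m^{-1})$.*

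*(b) At $\psi_0$, $U=S_1+O_*(1)$. The expectations of $U$, $D$, $J$ and $W$ there are $g/2$, $g$, $\mathcal I$ and $\tau(\theta_0)$ respectively, each with error $O(m^{-1})$.*

*(c) $\tilde U-U$, $\partial_\theta\tilde U$, $\tilde W$ and $\partial_\beta\tilde W$ are $O_*(1)$. Also $\partial_\theta\tilde W=O_*(m^{-1})$ and $\partial_\beta\tilde U=-mJ+O_*(m^{1/2})$. At $\psi_0$, $E\tilde U=0$ and $E\tilde W=\tau(\theta_0)$.*

*(d) $\ell(\hat u,\beta)-\ell(\vartheta_0)=O_*(1)$. There are $c_1>0$, a variable $\Xi=O_*(1)$ and an event $\mathcal G$ with $P(\mathcal G)\to1$ such that, for all $\vartheta\in\mathbb R^{q+p}$,*

$$
\ell(\vartheta)-\ell(\vartheta_0)\le\Xi-c_1m\nu1_{\mathcal G}\,\rho(\|\vartheta-\vartheta_0\|).
$$

*Proof.* We begin with three preliminary steps.

*Moments.* Condition (C3) gives

$$
\exp(-C|t|)\le a''(\eta+t)/a''(\eta)\le\exp(C|t|).\tag{A1}
$$

Hence $\log E\exp[t\{y-a'(\eta)\}]\le Ct^2a''(\eta)$ for $|t|\le1$. Taking $t=\pm\{1+a''(\eta)\}^{-1/2}$ bounds the $j$th absolute central moment of $y$ by $C_j\{1+a''(\eta)\}^{j/2}$. The same bound follows for the cumulant $a^{(j)}(\eta)$, $j\ge2$. Thus $H$, $H^{-1}$, $R$ and $G$ are bounded by $C\exp(C\|u\|)$, and are $O_*(1)$. On $\mathcal K$, each derivative of $\ell$ of order at least two at $(v,\beta)$ is bounded by $Cm\exp(C\|v\|)$.

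Call $m^{-1}\sum_if(x_i,y_i,u)$ a *centered average* if $f$ has all moments and $E(f\mid u)=0$. A centered average is $O_*(m^{-1/2})$ by Rosenthal's inequality. By conditional independence, a product of three has expectation $O(m^{-2})$.

*Crude bounds.* Let $\bar a(\eta)=a(\eta)-a(0)-a'(0)\eta\ge0$. Integrating $|a'''|\le Ca''$ twice gives $|a'(\eta)|+a''(\eta)\le C\{1+|\eta|+\bar a(\eta)\}$. With $Y=\sum_i(1+|y_i|)=O_*(m)$, the inequality $F(\hat u)\le F(\alpha)$ gives, on $\mathcal K$,

$$
\|v\|^2+\sum_i\bar a(z_i^\top v+w_i^\top\beta)\le C\{Y^2+F(v)-F(\hat u)\}.
$$

Therefore $v$, $\ell$ and each derivative of $\ell$ at $(v,\beta)$ are bounded by polynomials in $Y$ and $F(v)-F(\hat u)$. By convexity, $F\{(v+\hat u)/2\}-F(\hat u)\le\{F(v)-F(\hat u)\}/2$, and a change of variables yields

$$
E_\pi\exp[\{F(v)-F(\hat u)\}/2]\le2^q.\tag{A2}
$$

Since also $0\preceq V\preceq\Sigma$, every quantity in (a)–(c), and $\ell(\hat u,\beta)-\ell(\vartheta_0)$, is $O_*(m^C)$ for some $C$.

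*Localization.* Let $s=m^{-1}\nabla\ell(\vartheta_0)$ and $H_0=-m^{-1}\nabla^2\ell(\vartheta_0)$, so that $s$ and $H_0-H$ are centered averages. Put

$$
\mathcal G=\{\nu\ge m^{-1/8},\ \|H_0-H\|\le\nu,\ \|s\|\le m^{-1/4},\ \|u\|+\|H_0\|\le m^{1/8}\}.
$$

Markov's inequality gives $P(\mathcal G^c)=O(m^{-j})$ for every $j$. By the crude bounds and the Cauchy–Schwarz inequality, it suffices to verify the remainder bounds below on $\mathcal G$. On this event, (A1) gives

$$
-\nabla^2\ell(\vartheta)\succeq m\nu\exp(-C\|\vartheta-\vartheta_0\|)I.\tag{A3}
$$

In particular, $\nabla^2F\succeq C^{-1}m\nu I$ on the unit ball around $u$, where $m\nu\ge m^{7/8}$. Also,

$$
\|\nabla F(u)\|\le m\|s\|+Cm^{1/2}\|H_0\|+C(1+\|u\|),
$$

which is $O_*(m^{1/2})$ and at most $Cm^{3/4}$ on $\mathcal G$. Hence $\hat u$ lies in that ball, and

$$
\zeta:=\hat u-u=O_*(m^{-1/2}),\qquad V=O_*(m^{-1}).\tag{A4}
$$

*Part (a).* Differentiating $\nabla F(\hat u)=0$ gives

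$$
\mathrm d\hat u=-V\hat H_{zw}\,\mathrm d\beta+V\Sigma^{-1}(\mathrm d\alpha+\mathrm d\Sigma\,e),\qquad \mathrm dV=-V\,\mathrm d(\hat H_{zz}+\Sigma^{-1})\,V .
$$

It follows that $\hat u$, $m^{-1}\hat H$, $mV$ and their first derivatives are $O_*(1)$, and that their first $\theta$-derivatives are $O_*(m^{-1})$. Differentiating again shows that their second derivatives are $O_*(1)$. All the claims now follow from the chain rule and $\nabla_v\ell(\hat u,\beta)=e$.

*Part (b).* Work at $\psi_0$, and let $s_z$ be the $z$-block of $s$. Expanding $m^{-1}\nabla_v\ell(u+\zeta,\beta_0)=e/m$ and using (A4), we obtain $\zeta=\zeta_1+\zeta_2+O_*(m^{-3/2})$, where $\zeta_1=H_{zz}^{-1}s_z$ and

$$
\zeta_2=-H_{zz}^{-1}\left[(H_0-H)_{zz}\zeta_1+\tfrac12E_x\{a'''(\eta)z(z^\top\zeta_1)^2\}+m^{-1}\Sigma_0^{-1}(u-\alpha_0)\right].
$$

Here $E_x$ averages over a new covariate vector only.

Each of $\hat u$ and $m^{-1}\hat H$ is thus a function of $u$, plus a centered average, plus $O_*(m^{-1})$. The same holds for $mV$, by expanding the inverse, and for sums and products of these quantities. This gives the expectations of $J$ and $W$. It also shows that both $ED$ and $E(R^\top e)$ equal $E\{R^\top\Sigma_0^{-1}(u-\alpha_0)\}+O(m^{-1})$.

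Let $R_j$ be the $j$th column of $R$. Differentiating $E_x\{a''(\eta)z(w_j-z^\top R_j)\}=0$ in $u$ gives

$$
H_{zz}\nabla_uR_j=E_x\{a'''(\eta)zz^\top(w_j-z^\top R_j)\}.
$$

Hence $\operatorname{div}R_j=G_j$, and Gaussian integration by parts yields

$$
E\{R^\top\Sigma_0^{-1}(u-\alpha_0)\}=g.\tag{A5}
$$

It remains to treat $U$. Let $Q_j(\zeta)=m^{-1}\sum_ia^{(j+1)}(\eta_i)(z_i^\top\zeta)^j(w_i-R^\top z_i)$. Then

$$
\begin{aligned}
U&=R^\top e+\sum_i\{y_i-a'(\eta_i+z_i^\top\zeta)\}(w_i-R^\top z_i)\\
&=R^\top e+S_1-mQ_1(\zeta)-\tfrac m2Q_2(\zeta)-\tfrac m6Q_3(\zeta)+O_*(m^{-1}).
\end{aligned}
$$

By the definition of $R$, the coefficients of $Q_1$ are centered averages. Thus $U-S_1=O_*(1)$.

Now substitute the expansion of $\zeta$, and split the coefficients of $Q_2$ and $Q_3$ into their means given $u$ and centered averages. Up to $O_*(m^{-1})$, four kinds of term arise from the $Q_j$.

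- The term $mQ_1(\zeta_1)$ has mean zero, because $\zeta_1$ has mean zero given $u$ and the covariates.
- The term $mQ_2(\zeta_1)/2$, with its coefficients replaced by their conditional means, has mean $g/2$, because $E(\zeta_1\zeta_1^\top\mid u)=m^{-1}H_{zz}^{-1}$.
- Single centered averages have mean zero.
- Products of three centered averages, multiplied by $m$, have mean $O(m^{-1})$.

Together with (A5), this gives $EU=g-g/2+O(m^{-1})$.

*Part (c).* Let $r=\|v-\hat u\|$. On $\mathcal G$, integrating (A3) twice gives $F(v)-F(\hat u)\ge C^{-1}m\nu\rho(r)$. By (A2), $E_\pi\{r^j\exp(Cr)\}=O_*(m^{-j/2})$ there, for every fixed $j$ and $C$. We have

$$
\nabla F(v)=V^{-1}(v-\hat u)+r_1(v),\qquad\nabla_\beta\ell(v,\beta)=U-\hat H_{wz}(v-\hat u)+r_2(v),
$$

where $\|r_1\|+\|r_2\|\le Cmr^2\exp(C\|u\|+Cr)$. Integration by parts gives $E_\pi\nabla F=0$ and $E_\pi\{\nabla F\,(v-\hat u)^\top\}=I_q$. Consequently,

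$$
E_\pi(v-\hat u)=O_*(m^{-1}),\qquad\operatorname{var}_\pi(v)=V+O_*(m^{-3/2}).
$$

It follows that $\tilde U=U+O_*(1)$, and that

$$
\partial_\beta\tilde U=E_\pi\nabla_\beta^2\ell+\operatorname{var}_\pi(\nabla_\beta\ell)=-mJ+O_*(m^{1/2}).
$$

The other derivatives in (c) are, up to sign, covariances under $\pi$ between $\nabla_\beta\ell$, $(v,vv^\top)$ and $\partial_\theta F$. These have standard deviations $O_*(m^{1/2})$, $O_*(m^{-1/2})$ and $O_*(m^{-1/2})$ respectively, which gives the stated bounds. At $\psi_0$, $\pi$ is the conditional density of $u$ given the data, so the expectations follow from the tower property.

*Part (d).* The first claim follows from Taylor expansion and (A4). On $\mathcal G$, with $r=\|\vartheta-\vartheta_0\|$, (A3) gives $\ell(\vartheta)-\ell(\vartheta_0)\le m\|s\|r-2c_1m\nu\rho(r)$ for some $c_1>0$. Since $\|s\|\le c_1\nu$ there, we may take $\Xi=m\|s\|^2/(4c_1\nu)$ on $\mathcal G$.

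On $\mathcal G^c$, take $\Xi=\sum_i\sup_t\{ty_i-a(\eta_i+t)+a(\eta_i)\}$. By Chernoff's bound, each summand exceeds $b>0$ with probability at most $2\exp(-b)$. The sum is therefore $O_*(m)$, and its product with $1_{\mathcal G^c}$ is $O_*(1)$. ∎

### A.2 Proof of Lemma 1

The vectors $m^{-1/2}S_k$ are independent with mean zero, covariance $\mathcal I$ and bounded fourth moments. The limit of $S$ follows from Lyapunov's theorem.

Let $\bar U=N^{-1}\sum_kU_k$ and $\bar W=n^{-1}\sum_kW_k$. Lemma A1 and Chebyshev's inequality give

$$
N^{1/2}\bar U(\psi_0)=S+\kappa g+O_p(\delta),\qquad\bar W(\psi_0)=\tau(\theta_0)+O_p(\varepsilon).\tag{A6}
$$

Integrating derivatives along segments gives, uniformly over $\psi,\psi'\in\mathcal K$,

$$
\bar U(\psi')-\bar U(\psi)=-\{\mathcal I+O_p(\varepsilon+\|\beta-\beta_0\|+\|\beta'-\beta_0\|)\}(\beta'-\beta)+O_p(m^{-1}\|\theta'-\theta\|),\tag{A7}
$$

$$
\bar W(\psi')-\bar W(\psi)=O_p(\|\beta'-\beta\|+m^{-1}\|\theta'-\theta\|).\tag{A8}
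$$

The averages of $\tilde U_k$ and $\tilde W_k$ satisfy the same relations with two changes. The right sides of (A6) become $S+o_p(1)$ and $\tau(\theta_0)+O_p(n^{-1/2})$, and the matrix in (A7) becomes $\mathcal I+o_p(1)$.

*Existence and localization.* For fixed $\Sigma$, the function $-\sum_kF_k(\hat u_k)$ is concave in $(\beta,\alpha)$, since it is a partial maximum of a jointly concave function. Its gradient is $(N\bar U,\sum_ke_k)$. The PQL estimates are therefore the fixed points, within model $M$, of

$$
(\beta,\theta)\longmapsto\big(\beta+\mathcal I_M^-\bar U,\ \tau^{-1}(\bar W)\big).\tag{A9}
$$

Let $\mathcal K_M$ be the part of $\mathcal K$ in model $M$. By (A6)–(A8), this map equals $\{\beta_0+o_p(m^{-1/2}),\theta_0+o_p(1)\}$ uniformly on $\mathcal K_M$. With probability tending to one it sends $\mathcal K_M$ into its relative interior, and Brouwer's theorem gives a fixed point.

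On the same event, fix any $\Sigma\in\mathcal S$ and apply the argument to $(\beta,\alpha)$ alone. It shows that the corresponding section of $\mathcal K_M$ contains a maximizer, and has none on its relative boundary. The set of maximizers is convex, so it lies entirely in the section. Thus every PQL estimate belongs to $\mathcal K_M$.

The marginal log-likelihood is also concave in $(\beta,\alpha)$, because marginals of log-concave functions are log-concave (Prékopa, 1973). The same argument with $(\tilde U_k,\tilde W_k)$ shows that its maximum over $\Sigma\in\mathcal S$ is attained, and only in $\mathcal K_M$. The $\theta$-component of (A9) is now the EM update. It stays in $\mathcal K_M$ and strictly increases the likelihood unless $\theta$ is unchanged. Hence every maximum likelihood estimate is a fixed point of the corresponding map.

*Expansions.* At a fixed point, the $M$-components of $\bar U$ vanish and $\tau(\theta)=\bar W$. For PQL, (A6)–(A8) give first $\hat\beta_M-\beta_0=O_p\{N^{-1/2}(1+\kappa)\}$, which is $O_p(\varepsilon)$, and then $\hat\theta_M-\theta_0=O_p(\varepsilon)$. Substituting these rates into (A7) gives the first expansion.

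For maximum likelihood, we obtain

$$
\|\tilde\beta_M-\beta_0\|=O_p(N^{-1/2}+m^{-1}\|\tilde\theta_M-\theta_0\|),\qquad\|\tilde\theta_M-\theta_0\|=O_p(n^{-1/2}+\|\tilde\beta_M-\beta_0\|).
$$

Hence $\tilde\theta_M-\theta_0=O_p(n^{-1/2})$, and (A7) gives the second expansion.

*Uniqueness.* Any two fixed points in $\mathcal K$ for the same method, possibly from different models, satisfy

$$
\|\theta'-\theta\|=O_p(\|\beta'-\beta\|)\tag{A10}
$$

by (A8). If the models coincide, (A7) then gives $\|\beta'-\beta\|\le o_p(1)\|\beta'-\beta\|$. The two points are therefore equal with probability tending to one. ∎

### A.3 Proof of Theorem 1

For either method, let $t_A$ and $t_B$ be the values of $t=N^{1/2}(\beta-\beta_0)$ at the two fits, and let $\Delta=t_B-t_A$. On the segment joining the fits, $t=O_p(1+\kappa)$ and $\psi-\psi_0=O_p(\varepsilon)$. Lemma A1 gives $N^{-1/2}\sum_kD_k=2\kappa g+O_p(\delta)$ uniformly on this segment. By (A6) and (A7),

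$$
N^{-1/2}\partial_\beta L=N^{-1/2}\sum_k(U_k-D_k)=S-\kappa g-\mathcal It+O_p(\delta).
$$

Since $\partial_\theta L=O_p(n/m)$, (A10) shows that the change in $\theta$ contributes $O_p\{(n/m^3)^{1/2}\|\Delta\|\}$. Integrating along the segment, either statistic equals

$$
2\Delta^\top\{S-\kappa g-\mathcal I(t_A+t_B)/2\}+O_p(\delta\|\Delta\|).\tag{A11}
$$

We will use the identities $\Gamma\mathcal I\mathcal I_A^-=0$ and $\Gamma\mathcal I\mathcal I_B^-=\Gamma$, which follow from $\Gamma=\Gamma\mathcal I\Pi$.

*Part (i).* The $A$-components of $\bar U$ vanish at both fits. By (A7) and (A10), $\mathcal I_A^-\mathcal I\Delta=O_p(\varepsilon\|\Delta\|)$. Since $\mathcal I_B^-\mathcal I\Delta=\Delta$, it follows that

$$
\Delta=\Gamma^\top\Gamma\mathcal I\Delta+O_p(\varepsilon\|\Delta\|).
$$

The vector in braces in (A11) is $O_p(1+\kappa)$. We may therefore replace $\Delta$ there by $\Gamma^\top\Gamma\mathcal I\Delta$ without changing the order of the remainder. Lemma 1 gives

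$$
\Delta=\Gamma^\top(\xi+h)+O_p(\delta),\qquad\Gamma\{S-\kappa g-\mathcal I(t_A+t_B)/2\}=(\xi-3h)/2+O_p(\delta).
$$

Hence $\hat T=(\xi+h)^\top(\xi-3h)+O_p\{\delta(1+\|h\|+\delta)\}$, which is (i).

*Part (ii).* Here $\Delta=\Gamma^\top\xi+o_p(1)$ and $\Gamma\mathcal I(t_A+t_B)=\xi+o_p(1)$. Thus (A11) equals $\xi^\top(\xi-2h)+o_p(1+\kappa)$, as required.

*Part (iii).* Discard the covariates outside $B$, and use subscripts 1 and 2 for the coordinate blocks $A$ and $B\setminus A$. Replace $w_{B\setminus A}$ by $\omega=w_{B\setminus A}-E(w_{B\setminus A}\mid z,w_A)$. This linear reparametrization preserves both models, their fitted linear predictors, $\|\xi\|$ and $\|h\|$. In the new coordinates, $\mathcal I$ is block diagonal and the second blocks of $R$ and $g$ vanish. Hence $h=0$.

Condition on the responses, the $u_k$ and the covariates in model $A$. Then $\hat\psi_A$ is fixed, while the $\omega_{ki}$ are independent, bounded and centered. At $\hat\psi_A$, each of

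$$
(U_k-S_k)_2,\qquad(D_k)_2,\qquad(J_k)_{12},\qquad\partial_{\beta_2}W_k\tag{A12}
$$

is linear in the $\omega_{ki}$, and so has conditional mean zero. The last three are $O_*(1)$. The first has conditional second moment at most $C\sum_i\{a'(\hat\eta_{ki})-a'(\eta_{ki})\}^2$, where $\hat\eta_{ki}$ is the fitted predictor. This sum is $O_*(1)$ by (A4) and the crude bounds. The average over clusters of each quantity in (A12) is therefore $O_p(n^{-1/2})$ at $\hat\psi_A$.

In particular, $N^{1/2}\bar U(\hat\psi_A)=\mathcal I\Pi S+o_p(1)$. Since $\bar U(\hat\psi_B)=0$, (A7) and (A10) give

$$
\Delta=\Pi S+o_p(1),\qquad\hat\psi_B-\hat\psi_A=O_p(N^{-1/2}).
$$

By Lemma A1(a), the averages of the last three quantities in (A12) remain $O_p(n^{-1/2})$ along the segment between the fits. Put $\Delta_\theta=N^{1/2}(\hat\theta_B-\hat\theta_A)$. Differencing the equations $\bar U_1=0$ and $\tau(\theta)=\bar W$ now gives

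$$
\|\Delta_1\|=O_p(n^{-1/2}+m^{-1}\|\Delta_\theta\|),\qquad\|\Delta_\theta\|=O_p(n^{-1/2}+\|\Delta_1\|).
$$

Both are therefore $O_p(n^{-1/2})$.

In the integral of $\partial L$ along the segment, the terms involving $(D_k)_1$, $(D_k)_2$ and $\partial_\theta L$ are then $O_p(\kappa n^{-1/2})$, $O_p(\kappa n^{-1/2})$ and $O_p(m^{-3/2})$ respectively. All three are $o_p(1)$. At a fraction $b$ of the way from $\hat\psi_A$ to $\hat\psi_B$, we have $N^{1/2}\bar U=(1-b)\mathcal I\Delta+o_p(1)$. Integrating over $b$ gives

$$
\hat T=\Delta^\top\mathcal I\Delta+o_p(1)=\|\xi\|^2+o_p(1).\qquad∎
$$

### A.4 Proof of Proposition 1

Suppose (C5)(b) fails. Then $A$ is non-empty, and $E(w_j\mid w_A)$ is not affine for some $j\in B\setminus A$. By block inversion, $\Gamma g=0$ implies

$$
\Phi:=g_j-\mathcal I_{jA}\mathcal I_{AA}^{-1}g_A=0.
$$

Regard $\Phi$ as a function of the true parameters, written here as $(\alpha,\sigma^2,\beta)\in\mathbb R\times(0,\infty)\times\mathbb R^A$.

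We first show that $\Phi$ is real analytic. The function $\log a''$ is holomorphic on the strip $|\operatorname{Im}\eta|<1$, with bounded derivative $-\tanh(\eta/2)$. For complex $\beta$ sufficiently near a real $\beta^*$, it follows that

$$
|a''(u+w_A^\top\beta)/a''(u+w_A^\top\beta^*)-1|\le1/2
$$

for all real $u$ and all $w$ in its support. Thus $G(u)$ and $H_{ww}-H_{wz}R$ are holomorphic in $\beta$ and bounded uniformly in $u$. Integrating against the normal density proves the claim. A real analytic function on a connected open set has a null zero set unless it vanishes identically. It therefore suffices to rule out $\Phi\equiv0$.

Suppose $\Phi\equiv0$. Letting $\sigma^2\to0$ gives $E\{a'''(\eta)r\}=0$. Here $\eta=\alpha+w_A^\top\beta$, and $r$ is the residual from the regression of $w_j$ on $(1,w_A)$ with weights $a''(\eta)$. Since $a'''(\eta)=a''(\eta)\{1-2e^\eta/(1+e^\eta)\}$ and $E\{a''(\eta)r\}=0$, we obtain $E\{a''(\eta)re^\eta/(1+e^\eta)\}=0$. Multiplying by $e^{-2\alpha}$ and letting $\alpha\to-\infty$ gives

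$$
E\{\exp(2w_A^\top\beta)r_\beta\}=0\quad\text{for all }\beta,\tag{A13}
$$

where $r_\beta$ is the residual under the weights $\exp(w_A^\top\beta)$.

Subtract from $w_j$ its unweighted regression on $(1,w_A)$, which does not change $r_\beta$. Then $\varphi(\beta)=E\{w_j\exp(w_A^\top\beta)\}$ and its gradient vanish at zero. By uniqueness of Laplace transforms, $\varphi\not\equiv0$. Its lowest non-zero homogeneous Taylor term $\varphi_l$ therefore has degree $l\ge2$.

The weighted regression of $\exp(w_A^\top\beta)$ on $(1,w_A)$ has coefficients $(1,\beta)+O(\|\beta\|^2)$. Hence (A13) becomes

$$
\varphi(2\beta)=\varphi(\beta)+\beta^\top\nabla\varphi(\beta)+O(\|\beta\|^{l+1}).
$$

Comparing terms of degree $l$ gives $(2^l-1-l)\varphi_l=0$, which is impossible for $l\ge2$. ∎

### A.5 Proof of Theorem 2

*Parts (i) and (ii).* By passing to subsequences, we may assume that $h$ converges or that $\|h\|\to\infty$. In the latter case, (1) gives $\hat T/\|h\|^2\to-3$ in probability. In the former, with $\mu=\lim\|h\|^2$, it gives

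$$
P(\hat T>c)\to\Psi(\mu):=P\{\chi_d^2(\mu)>c+4\mu\},
$$

where $\chi_d^2(\mu)$ is a non-central chi-squared variable. The identity

$$
\|\xi-h\|^2-4\|h\|^2=\tfrac43\|\xi\|^2-\tfrac13\|\xi+3h\|^2
$$

shows that $\Psi(\mu)\le P(\chi_d^2>3c/4)$.

Let $\phi_j$ be the central $\chi_j^2$ density. The density of $\chi_j^2(\mu)$ is $f_j=\sum_lp_l\phi_{j+2l}$, where the $p_l$ are Poisson probabilities with mean $\mu/2$. We have $P(\chi_{j+2}^2>t)-P(\chi_j^2>t)=2\phi_{j+2}(t)$ and $t\phi_j(t)=j\phi_{j+2}(t)$. At $t=c+4\mu$, these identities give

$$
\Psi'(\mu)=f_{d+2}(t)-4f_d(t),\qquad tf_d(t)=d\,f_{d+2}(t)+\mu f_{d+4}(t).
$$

Let $K$ take the value $l$ with probability $p_l\phi_{d+2l}(t)/f_d(t)$, and put $b=f_{d+2}(t)/f_d(t)=E\{t/(d+2K)\}$. Since $d+2K+2\le3(d+2K)$, Jensen's inequality gives

$$
\frac{f_{d+4}(t)}{f_d(t)}=E\left\{\frac{t^2}{(d+2K)(d+2K+2)}\right\}\ge\frac{b^2}3 .
$$

Thus $c+4\mu\ge db+\mu b^2/3$. If $c\le4d$, this forces $b\le4$. Then $\Psi'\le0$ everywhere, and $\Psi(\mu)\le\Psi(0)=P(\chi_d^2>c)$.

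For the 5% test, we check that $P(\chi_d^2>4d)<0.05$. This probability is less than $0.046$ for $d=1$, and equals $e^{-4}$ for $d=2$. For $d=3$ it is at most $P(\chi_4^2>12)=7e^{-6}$. For $d\ge4$, Chernoff's bound gives $(4e^{-3})^{d/2}<0.04$. This proves (i).

If $c>4d$, then $\Psi'(0)=(c/d-4)\phi_d(c)>0$. Under (C5)(a), $\mu$ is a positive multiple of $\lim n/m$, which proves the first claim in (ii). If $n/m\to\infty$, then $\|h\|\to\infty$ and $\hat T\to-\infty$ in probability. Theorem 1(ii) gives $\tilde T/\kappa\to\mathcal N(0,4\|\Gamma g\|^2)$ in distribution, which proves the remaining claim.

*Part (iii).* Let $r=\|\beta_{0,B\setminus A}\|$ and $L_0=\sum_k\ell_k(u_k,\beta_0)$. By passing to subsequences, we may assume that $m^{1/2}r$ either diverges or is bounded.

Suppose it diverges. With probability tending to one, $\sum_k\nu_k1_{\mathcal G_k}\ge n/C$. Lemma A1(d) then gives

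$$
L(\hat\psi_B)=L_0+O_p(n),\qquad L(\hat\psi_A)\le L_0+O_p(n)-N\rho(r)/C,
$$

whatever the value of $\hat\psi_A$ in model $A$. Since $N\rho(r)/n\to\infty$, we have $\hat T\to\infty$ in probability.

Suppose instead that $m^{1/2}r$ is bounded. The vector $\beta^*=\mathcal I_A^-\mathcal I\beta_0$ satisfies $r\le\|\beta^*-\beta_0\|\le Cr$. Take $C_0$ large. The existence and uniqueness argument of Section A.2 applies to model $A$, with (A9) now equal to $\{\beta^*+o_p(m^{-1/2}),\theta_0+o_p(1)\}$. Uniformly on $\mathcal K$, both $\bar U$ and $N^{-1}\partial_\beta L$ equal

$$
-\{\mathcal I+o_p(1)\}(\beta-\beta_0)+O_p(N^{-1/2}+m^{-1}),
$$

and the last term is $o_p(r)$. Hence $\hat\beta_A=\beta^*+o_p(r)$ and $\hat\beta_B=\beta_0+o_p(r)$. Since $\partial_\theta L=O_p(n/m)=o_p(Nr^2)$, integration gives

$$
\hat T=N(\beta^*-\beta_0)^\top\mathcal I(\beta^*-\beta_0)+o_p(Nr^2),
$$

which diverges in probability. ∎

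### A.6 Proof of Theorem 3

By Lemma A1(d), the true candidate has fit $L_0+O_p(n)$ under either method, and no candidate has fit greater than $L_0+O_p(n)$. We first exclude the candidates that are not correct models in the sense of Section 2.

Suppose a candidate omits the random coefficient of some $z_j$, so that its fitted coefficient of $z_j$ is the same in every cluster. With probability tending to one, a fixed positive proportion of the clusters satisfy $\mathcal G_k$, $\|u_k\|\le C$ and $u_{kj}\ge1$. The same is true with $u_{kj}\le-1$. The fitted coefficient is wrong by at least one throughout one of these two groups. By Lemma A1(d), the fit is at most $L_0+O_p(n)-N/C$. The same bound holds if a covariate in $M_0$ is omitted. Since all penalties are $o(N)$, these candidates are excluded with probability tending to one.

A candidate that contains the true one and has an additional random effect gains at most $O_p(n)$ in fit. Its penalty is larger by at least $\gamma n$, so it too is excluded.

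It remains to compare $M_0$ with each $B\supsetneq M_0$. The larger model is preferred when the fall in deviance exceeds $\lambda d$.

For (i), Theorem 2(i) shows that $\hat T$ is bounded above in probability, so $\lambda\to\infty$ suffices. Under (C5)(a) with $n/m\to\infty$, we have $\hat T\to-\infty$ in probability, so any $\lambda\ge0$ suffices.

For (ii), Theorem 1(ii) gives $\tilde T=O_p(1+\kappa)$, which proves sufficiency. For necessity, take a pair with $\Gamma g\ne0$, and a subsequence on which $\lambda/(1+\kappa)$ is bounded and $\kappa\to\kappa^*\in[0,\infty]$. With $Z\sim\mathcal N(0,I_d)$, the ratio $\tilde T/(1+\kappa)$ converges in distribution to

$$
\frac{\|Z\|^2-2\kappa^*Z^\top\Gamma g}{1+\kappa^*}\quad\text{if }\kappa^*<\infty,\qquad\qquad-2Z^\top\Gamma g\quad\text{if }\kappa^*=\infty .
$$

Both limits are unbounded above, so $P(\tilde T>\lambda d)$ does not tend to zero. If $\lambda=\log N$ and $n/(m\log^2N)\to\infty$, then $\kappa^*=\infty$ and $\lambda=o(\kappa)$, so this probability tends to $1/2$. ∎
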